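# An Analysis of False Convergence of the EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The EM algorithm is a proximal point method whose Kullback-Leibler distance can be singular on the boundary of the parameter space. Tseng asked whether convergence to a stationary point survives when a maximum lies on this boundary. We show that for the EM algorithm it can fail from almost every starting point.

We first consider regression with normal errors of known variances and normal/independent random effects whose mixing distribution has finite mean. The iterates always converge, and an integral test on the mixing distribution is necessary and sufficient for the limit to be stationary for all data and all starting points. When the test fails, there is an open set of data for which the likelihood has exactly one stationary point, yet almost every starting point leads to a nonstationary limit. For Student $t$ random effects, the test fails exactly below two degrees of freedom.

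We then consider skew-normal regression with an intercept and with distinct nonzero least squares residuals. Again the iterates always converge. A nonempty open set of starting points leads to the boundary, and almost none of them leads to a stationary point.

**Key words.** EM algorithm, proximal point method, boundary maximum, false convergence, normal/independent distribution, skew-normal distribution.

## 1 Introduction

Users of the EM algorithm of Dempster, Laird and Rubin [12] generally expect that, if the likelihood is bounded and the iterates converge, then the limit is a stationary point. For smooth models and interior limits this is justified by Wu [24], and conditions for convergence of the whole sequence are given in [18, 22]. Tseng [21] analyzed the algorithm as a proximal point method with an integral form of the Kullback-Leibler distance. He treated a normal/independent example and a Gaussian mixture example, under conditions that keep the iterates away from the boundary. He then asked [21, Section 6] what can be proved when a maximum lies on the boundary, where the distance is not differentiable. This case matters in statistics because variance estimates are often zero.

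The positive answers known to us concern distances that are finite sums. They include emission tomography [23], Tseng's theorem for a separable distance in dimensions 1 and 2, and the Karush-Kuhn-Tucker (KKT) analysis of Chrétien and Hero [10]. Recently, convergence to a stationary point was proved for Bregman proximal methods with subanalytic objectives and a broad class of separable kernels [7, 9]. Those methods have nonstationary fixed points on the boundary and can linger near them [8], but under the hypotheses of [7, 9] they do not converge to them.

We show that the answer can be negative when the unobserved variables are continuous. In Section 2, we write the EM iteration for a conditionally normal regression as a scaled gradient step whose stepsize is the current variance. If the variances are summable, the other parameters can stop short of their optimal values.

In Section 3, we add normal measurement error to Tseng's normal/independent example and determine exactly which mixing distributions of finite mean allow this to happen (Thm. 1). The Cauchy case gives a two-parameter problem whose log-likelihood is analytic up to the boundary, has compact upper level sets, and has a single, nondegenerate KKT point. The EM algorithm converges elsewhere from almost every starting point. In Section 4, we show that heavy tails are not needed. For skew-normal regression with an intercept and generic data, the likelihood has two local maxima on the boundary, and each is reached only from a null set of starting points (Thm. 2). In Section 5, we give convergence rates and a remedy for the first model.

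It is known that the EM algorithm can stall when the support of the complete data depends on the parameter [13]. In our models the support is fixed, the complete-data density is smooth in the parameter, and the M step is an exact least squares fit. To our knowledge, convergence to nonstationary points from a set of positive measure has not been proved before in such a setting.

Throughout, $N(r,v):=(2\pi v)^{-1/2}e^{-r^2/(2v)}$ and $\psi(t):=t-1-\ln t$. "Null" and "almost every" refer to Lebesgue measure, and "analytic" means real analytic. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The data are $y\in\Re^p$ and a $p\times n$ matrix $A$ of rank $n\ge1$ with rows $a_i^T$. We write $r:=y-A\beta$ for the residual at $\beta\in\Re^n$.

## 2 The EM Algorithm

In both of our models the parameter is $\phi=(\gamma,\vartheta)$, where $\gamma$ is a vector of regression coefficients. The iterates lie in $\Phi^\circ:=\{(\gamma,\vartheta):\vartheta>0\}$, and we write $\sigma:=\sqrt\vartheta$. The $i$th observation and its unobserved variable $x$ have joint density

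$$f_i(x,y_i|\phi)=f_i^0(x)\,\vartheta^{-1/2}\exp\left(-\frac{w\,(t-z^T\gamma)^2}{2\vartheta}\right),\tag{1}$$

where $w>0$, $t$ and $z$ are given functions of $i$ and $x$. Let $g_i$ be the marginal density of $y_i$ and let $J:=\sum_i\ln g_i$. Let $E_i$ denote conditional expectation given $y_i$ at the current parameter $\phi$, and let $M:=\sum_iE_i[wzz^T]$.

The EM algorithm is $\phi^{k+1}=T(\phi^k)$, where $T(\phi)$ maximizes

$$Q((\tilde\gamma,\tilde\vartheta),\phi):=-\frac p2\ln\tilde\vartheta-\frac1{2\tilde\vartheta}\sum_iE_i[w(t-z^T\tilde\gamma)^2].$$

Equivalently, $T(\phi)$ maximizes $J-D(\cdot,\phi)$, where $D\ge0$ is the Kullback-Leibler distance between the conditional distributions of the unobserved variables [21, Section 2]. For any function $G$ of $\phi$, we write $\Delta G:=G\circ T-G$.

Differentiating (1) gives

$$\vartheta\nabla_\gamma J=\sum_iE_i[wz(t-z^T\gamma)],\qquad p\vartheta+2\vartheta^2\partial_\vartheta J=\sum_iE_i[w(t-z^T\gamma)^2].$$

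Solving the least squares problem in $Q$ therefore yields

$$\Delta\gamma=\vartheta M^{-1}\nabla_\gamma J,\qquad \Delta\vartheta=\frac{\vartheta^2}{p}\left(2\partial_\vartheta J-\nabla_\gamma J^TM^{-1}\nabla_\gamma J\right).\tag{2}$$

Since $D\ge0$, the increase in $J$ is at least the increase in $Q$, that is,

$$\Delta J\ \ge\ \frac p2\,\psi\left(1+\frac{\Delta\vartheta}{\vartheta}\right)+\frac{\Delta\gamma^TM\Delta\gamma}{2\vartheta}.\tag{3}$$

The last term equals $\frac\vartheta2\nabla_\gamma J^TM^{-1}\nabla_\gamma J$.

The following lemma collects two standard facts. Part (a) is the Łojasiewicz argument of [1] (also see [18]), and part (b) will be used as in [15].

**Lemma 1** *Assume*

**A1:** *$J$ is bounded above, $J$ and $M$ are analytic on $\Phi^\circ$, $M$ is positive definite, and $T(\Phi^\circ)\subseteq\Phi^\circ$.*

*Then the following hold.*

**(a)** *If $\{\phi^k\}$ has a cluster point $\bar\phi\in\Phi^\circ$, then $\phi^k\to\bar\phi$ and $\nabla J(\bar\phi)=0$.*

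**(b)** *If the Jacobian of $T$ is nonsingular somewhere and $W\subseteq\Phi^\circ$ is null, then $\bigcup_kT^{-k}(W)$ is null.*

**Proof.** (a) We have $J(\phi^k)\uparrow J(\bar\phi)$, so $\Delta J(\bar\phi)=0$. By (3) and (2), $T(\bar\phi)=\bar\phi$ and $\nabla J(\bar\phi)=0$. The same relations give $\|\nabla J\|\le C\|\Delta\phi\|$ and $\Delta J\ge c\|\Delta\phi\|^2$ near $\bar\phi$. Łojasiewicz's inequality for analytic functions gives $\|\nabla J\|\ge c|J-J(\bar\phi)|^{1-\theta}$ near $\bar\phi$, for some $\theta\in(0,1)$. With $\epsilon_k:=J(\bar\phi)-J(\phi^k)$, concavity of $t^\theta$ now yields

$$\|\phi^{k+1}-\phi^k\|\le C(\epsilon_k^\theta-\epsilon_{k+1}^\theta)$$

whenever $\phi^k$ is in a fixed neighborhood of $\bar\phi$. The right-hand side telescopes. So, once an iterate is close enough to $\bar\phi$, the sequence stays in this neighborhood and has finite length.

(b) The Jacobian determinant is analytic and not identically zero, so its zero set is null. The rest of $\Phi^\circ$ is covered by countably many open sets on which $T$ is a diffeomorphism. Hence preimages of null sets are null. ■

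The factor $\vartheta$ in (2) is a known cause of slow convergence in low-noise linear models [20] and in mixed models with small variance components [17]. We will see that it can also determine the limit.

## 3 A Sharp Test for Normal/Independent Random Effects

Let $w_1,\dots,w_p$ be drawn independently from a distribution $\Pi$ on $(0,\infty)$ with finite mean. Given $w_i$, let $t_i$ be normal with mean $a_i^T\beta$ and variance $\vartheta/w_i$. We observe $y_i$, which is $t_i$ plus an independent centered normal error of known variance $v_i>0$. Such models are used, for example, in robust small area estimation [11]. Example 1 of [21] is the location model with gamma $\Pi$ and no measurement error.

The unobserved variable is $x=(t,w)$, and (1) holds with $\gamma=\beta$ and $z=a_i$. We have

$$g_i=\int N(r_i,v_i+\vartheta/w)\,\Pi(dw),\qquad M=\sum_i\frac{a_ia_i^T}{g_i}\int wN(r_i,v_i+\vartheta/w)\,\Pi(dw).\tag{4}$$

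These formulas make sense on $\Phi:=\Re^n\times[0,\infty)$. Also,

$$\nabla_\beta J=\sum_i\varpi_ir_ia_i,\qquad\varpi_i:=E_i\left[\frac1{v_i+\vartheta/w}\right]>0.\tag{5}$$

The function $J(\cdot,0)$ is a strictly concave quadratic. Its maximizer $\hat\beta$ is the least squares estimate with weights $1/v_i$.

Since $\partial_\vartheta J$ may be unbounded as $\vartheta\to0$, we normalize it. Define

$$\lambda(\vartheta):=\int\frac{\vartheta/w}{(1+\vartheta/w)^{3/2}}\,\Pi(dw),\qquad S(\beta,\vartheta):=\frac{\vartheta\,\partial_\vartheta J(\beta,\vartheta)}{\lambda(\vartheta)}.$$

A point of $\Phi^\circ$ is *stationary* if $\nabla J=0$ there. A point $(\beta,0)$ is *stationary* if

$$\nabla_\beta J(\beta,0)=0\quad\text{and}\quad\liminf_{\vartheta\downarrow0}S(\beta,\vartheta)\le0.\tag{6}$$

Every local maximum is stationary. If $\int w^{-1}\Pi(dw)<\infty$, then $J$ is continuously differentiable on $\Phi$ and (6) is the usual KKT condition. The nonstationary limits in parts (b) and (c) below violate the first condition in (6), so they do not depend on how we normalize $\partial_\vartheta J$.

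Call $\beta$ *basic* if $r_i=0$ for $n$ indices $i$ with linearly independent $a_i$. Let $Y$ be the set of $y$ such that $r_i^2<v_i$ for all $i$ and all basic $\beta$. This is an open set containing the range of $A$. Our test is

$$\int_0^1\frac{d\vartheta}{\lambda(\vartheta)}=\infty.\tag{7}$$

**Theorem 1** *In the above model, for every $y$ and every $\phi^0\in\Phi^\circ$, the EM sequence converges to some $\phi^\infty=(\beta^\infty,\vartheta^\infty)\in\Phi$, which is stationary if $\vartheta^\infty>0$. Moreover:*

**(a)** *If (7) holds, then $\phi^\infty$ is always stationary.*

**(b)** *Suppose (7) fails and the strict complementarity condition $\limsup_{\vartheta\downarrow0}S(\hat\beta,\vartheta)<0$ holds. Then $\vartheta^\infty=0$ for all $\phi^0$ near $(\hat\beta,0)$, but $\phi^\infty=(\hat\beta,0)$ only for $\phi^0$ in a null subset of $\Phi^\circ$.*

**(c)** *Suppose (7) fails and $y\in Y$. Then $(\hat\beta,0)$ is the global maximum and the only stationary point of $J$. For almost every $\phi^0\in\Phi^\circ$, we have $\vartheta^\infty=0$ and $\nabla_\beta J(\phi^\infty)\ne0$.*

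The proof uses the coordinate $\ell:=\ln\vartheta$ and the step $\chi:=-\Delta\ell$. By (2),

$$\chi=-\ln\left(1+\frac{2\lambda S-\vartheta\,\nabla_\beta J^TM^{-1}\nabla_\beta J}{p}\right).\tag{8}$$

**Lemma 2**

**(a)** *$\lambda(\vartheta)\to0$ as $\vartheta\to0$, and $\vartheta\le C\lambda(\vartheta)$ for $\vartheta\le1$. Also, $|d\ln\lambda/d\ell|\le1$ and $\int_{-\infty}^\infty\lambda\,d\ell=2$.*

**(b)** *A1 holds. The functions $J$, $\nabla_\beta J$, $M$, $M^{-1}$ are continuous on $\Phi$, and $J$ has compact upper level sets in $\Phi$.*

**(c)** *For each ball $B\subset\Re^n$ there is an $\epsilon>0$ such that the following hold on $B\times(0,\epsilon]$. The function $\Delta\beta$ and its first derivatives in $(\beta,\ell)$ are $O(\vartheta)$. The function $\chi$ and its first and second derivatives in $(\beta,\ell)$ are $O(\lambda)$. Finally, $\nabla_\beta S=O(1)$.*

**Proof.** Put $u:=\vartheta/w$, so that $\partial_\ell=u\partial_u$.

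(a) The first claim follows from bounded convergence, and the second holds because $\lambda(\vartheta)/\vartheta$ is nonincreasing. The logarithmic derivative of $u(1+u)^{-3/2}$ in $\ell$ lies in $[-\frac12,1]$, and its integral in $\ell$ equals 2.

(b) The function $N(r_i,v_i+\vartheta/w)$ is holomorphic and bounded uniformly in $w$ when $r_i$ ranges over a bounded complex set and $\operatorname{Re}\vartheta>0$. Since $\Pi$ has finite mean, the integrals in (4) are analytic on $\Phi^\circ$. By dominated convergence, they and their $\beta$-derivatives are continuous on $\Phi$. They are positive, so $M$ is positive definite on $\Phi$. The new variance is positive because $t$ has a nondegenerate conditional distribution. Lastly, each $g_i$ is bounded and tends to 0 as $|r_i|+\vartheta\to\infty$, and $A$ has rank $n$.

(c) For bounded $r_i$ and $v\ge v_i$, we have $|\partial_r^j\partial_v^lN(r_i,v)|\le C_{jl}\,v^{-1/2-l}$. Hence, for $l\ge1$,

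$$|\partial_r^j\partial_\ell^lN(r_i,v_i+u)|\le C_{jl}\,u(1+u)^{-3/2}.$$

The right-hand side integrates to $O(\lambda)$ against $\Pi(dw)$ and to $O(\vartheta)$ against $w\Pi(dw)$. Thus, on $B\times(0,1]$, each derivative of the integrals in (4) is bounded, and is $O(\lambda)$ if it involves $\ell$. By the chain rule, the same is true of $J$ and $M^{-1}$. Since $\lambda S=\partial_\ell J$, the claims follow from (2), (8) and (a). ■

**Proof of Theorem 1.** The sequence is bounded by Lemma 2(b). By Lemma 1(a), we need only prove convergence when $\vartheta^k\to0$. If $\sum_k\vartheta^k<\infty$, then $\{\beta^k\}$ converges by (2). If $\sum_k\vartheta^k=\infty$, we use the bound $\sum_k\vartheta^k\|\nabla_\beta J(\phi^k)\|^2<\infty$ from (3). It shows that $\hat\beta$ is a cluster point of $\{\beta^k\}$. Then $J(\phi^k)\to J(\hat\beta,0)$, so every cluster point maximizes $J(\cdot,0)$. Hence $\beta^k\to\hat\beta$.

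We now prove (a). Suppose $\vartheta^k\to0$. By Lemma 2, for large $k$ we have $|\chi(\phi^k)|\le C\lambda(\vartheta^k)$, and $e^\ell/\lambda$ changes by a bounded factor during one step. Hence

$$\left|\int_{\vartheta^{k+1}}^{\vartheta^k}\frac{d\vartheta}{\lambda}\right|=\left|\int_{\ell^{k+1}}^{\ell^k}\frac{e^\ell}{\lambda}\,d\ell\right|\le C\vartheta^k.$$

By (7), $\sum_k\vartheta^k=\infty$, so $\beta^k\to\hat\beta$. Infinitely many $k$ satisfy $\chi(\phi^k)>0$. Along these, (8) and $\vartheta\le C\lambda$ give $S(\phi^k)\le C\|\nabla_\beta J(\phi^k)\|^2\to0$. Since $\nabla_\beta S$ is bounded, (6) follows.

We prove (b) in two steps.

*Step 1: the iterates are trapped.* Since $\nabla_\beta S$ is bounded, there are $\varrho,\epsilon>0$ such that $S\le-c$ on

$$U:=\{(\beta,\vartheta):\|\beta-\hat\beta\|<2\varrho,\ 0<\vartheta<\epsilon\}.$$

For small $\epsilon$, (8) and Lemma 2(c) give $\chi\asymp\lambda$ on $U$. Define

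$$\Lambda(\vartheta):=\int_0^\vartheta\frac{du}{\lambda(u)},\qquad\tau(\vartheta):=\int_\vartheta^1\frac{du}{u\lambda(u)}.$$

Here $\Lambda$ is finite because (7) fails. On $U$ we have

$$-\Delta\Lambda\asymp\vartheta,\qquad\Delta\tau\asymp1,\qquad\int_{\ell-\chi}^{\ell}\lambda\,d\ell'\asymp\lambda^2.\tag{9}$$

So, for as long as an EM sequence starting in $U$ remains in $U$,

$$\sum_k\vartheta^k\le C\Lambda(\vartheta^0),\qquad\sum_k\lambda(\vartheta^k)^2\le C,\qquad\sum_k\|\beta^{k+1}-\beta^k\|\le C_1\Lambda(\vartheta^0).\tag{10}$$

Choose $\epsilon'\in(0,\epsilon]$ with $C_1\Lambda(\epsilon')<\varrho$, and let $U':=\{\phi\in U:\|\beta-\hat\beta\|<\varrho,\ \vartheta<\epsilon'\}$. A sequence starting in $U'$ never leaves $U$. Then $\tau(\vartheta^k)\to\infty$, so $\vartheta^k\to0$.

*Step 2: almost none of them reach $\hat\beta$.* Let $W$ be the Borel set of points of $U'$ whose EM sequence tends to $(\hat\beta,0)$. Applying (10) to such a sequence and to its tail gives

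$$\|\beta-\hat\beta\|\le C_1\Lambda(\vartheta)\ \text{ on }W,\qquad T(W)\subseteq W.\tag{11}$$

Thus $W$ lies in a narrowing tube. We show that $T$ nearly preserves a certain measure, which forces $W$ to be null.

Work in the coordinates $(\beta,\ell)$, in which $U$ is convex. For small $\epsilon$, Lemma 2(c) shows that the Jacobian $T'$ is within $\frac12$ of the identity on $U$. Hence $T$ is a diffeomorphism of $U$ onto its image. The same lemma, Taylor's theorem and $\chi\asymp\lambda$ give, on $W$,

$$\det T'=1-\partial_\ell\chi+O(\vartheta),\qquad\frac{\chi\circ T}{\chi}=1-\partial_\ell\chi+O(\vartheta+\lambda^2).$$

So $T$ distorts the measure $d\mu:=d\beta\,d\ell/\chi$ by the factor $1+O(\vartheta+\lambda^2)$. By (10), there is a $c_0>0$ such that

$$\mu(T^k(E))\ge c_0\,\mu(E)\quad\text{for all }k\text{ and all Borel }E\subseteq W.$$

By (9), $c_2\le\Delta\tau\le C_2$ on $U$ for some positive $c_2,C_2$. Let $E:=W\cap\{\tau_0\le\tau<\tau_0+c_2\}$ with $\tau_0\ge0$. No point of $E$ returns to $E$, and $T$ is injective on $W$. Hence $E,T(E),\dots,T^{K-1}(E)$ are disjoint subsets of $W\cap\{\tau\le\tau_0+C_2K\}$. Since $d\mu\le C\,d\beta\,d\tau$, (11) yields

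$$c_0K\mu(E)\le C\int_0^{\tau_0+C_2K}\Lambda^n\,d\tau.$$

The right-hand side is $o(K)$ because $\Lambda\to0$ as $\tau\to\infty$. Thus $\mu(E)=0$. Countably many such sets cover $W$, so $W$ is null. Every sequence tending to $(\hat\beta,0)$ enters $W$, and Lemma 1(b) completes the proof of (b).

Finally we prove (c). We have $\partial_vN(r,v)=N(r,v)(r^2-v)/(2v^2)$. If $r_i^2<v_i$, this gives

$$u\,\partial_vN(r_i,v_i+u)\le-c\,u(1+u)^{-3/2}\quad\text{for all }u>0.$$

Since the $g_i$ are bounded above,

$$r_i^2<v_i\ \text{ for all }i\quad\Longrightarrow\quad\sup_{\vartheta>0}S(\beta,\vartheta)<0.\tag{12}$$

If $\nabla_\beta J(\beta,\vartheta)=0$, then by (5) $\beta$ is a least squares estimate with positive weights. Every such estimate is a convex combination of basic points, by Cramer's rule and the Cauchy-Binet formula (see [6]). Since $y\in Y$, it satisfies the hypothesis of (12). Hence $\Phi^\circ$ contains no stationary point, and strict complementarity holds at $\hat\beta$. The maximum of $J$ exists and is stationary, so it is $(\hat\beta,0)$. Every EM sequence has $\vartheta^\infty=0$, and (b) gives $\beta^\infty\ne\hat\beta$ for almost every $\phi^0$. ■

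The error $\beta^\infty-\hat\beta$ need not be small. By (12), Step 1 applies around any $\beta$ with $r_i^2<v_i$ for all $i$. So, when (7) fails, the limits $\beta^\infty$ are dense in the set of such $\beta$.

Student $t$ random effects with $\nu$ degrees of freedom correspond to the gamma distribution $\Pi$ with shape and rate $\nu/2$.

**Corollary 1** *Consider Student $t$ random effects with $\nu>0$ fixed.*

**(a)** *If $\nu\ge2$, then the EM algorithm converges to a stationary point for all $y$ and all $\phi^0$.*

**(b)** *If $\nu<2$, then (7) fails, so Thm. 1(c) applies to every $y\in Y$. Also, for almost every $y\in\Re^p$ and almost every $\phi^0$, the limit is stationary if and only if $\vartheta^\infty>0$.*

**Proof.** The substitution $u=\vartheta/w$ gives

$$\lambda(\vartheta)=c\,\vartheta^{\nu/2}\int_0^\infty u^{-\nu/2}(1+u)^{-3/2}e^{-\nu\vartheta/(2u)}\,du.$$

Hence, as $\vartheta\to0$,

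$$\lambda\sim c\,\vartheta\ \ (\nu>2),\qquad\lambda\sim c\,\vartheta\ln(1/\vartheta)\ \ (\nu=2),\qquad\lambda\sim c\,\vartheta^{\nu/2}\ \ (\nu<2).\tag{13}$$

So (7) holds if and only if $\nu\ge2$. For $\nu<2$, the same substitution and dominated convergence give

$$\lim_{\vartheta\downarrow0}S(\hat\beta,\vartheta)=c\sum_i\frac1{N(\hat r_i,v_i)}\int_0^\infty u^{-\nu/2}\,\partial_vN(\hat r_i,v_i+u)\,du,$$

where $\hat r:=y-A\hat\beta$. This is analytic in $y$ and negative at $y=0$, so it is nonzero for almost every $y$. Where it is positive, no boundary point is stationary. Where it is negative, Thm. 1(b) applies. ■

**Example 1.** Take $\nu=1$, $n=1$, $a_i=v_i=1$, and any data with $\max_iy_i-\min_iy_i<1$, so that $y\in Y$. The random effects are Cauchy with location $\beta$ and scale $\sigma$. Fourier inversion gives

$$J=\sum_i\ln\left(\frac1\pi\int_0^\infty\cos((y_i-\beta)t)\,e^{-t^2/2-\sigma t}\,dt\right).$$

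This is analytic in $(\beta,\sigma)$ on an open set containing $\Re\times[0,\infty)$. By (13), condition (6) is the KKT condition in these variables. The only KKT point is $(\bar y,0)$, where $\bar y$ is the sample mean. There $\partial_\sigma J<0$ and $\partial_\beta^2J=-p$, so the second-order sufficient conditions hold with strict complementarity. Nevertheless, $\beta^\infty\ne\bar y$ for almost every starting point. In contrast, with a separable distance on the two-dimensional orthant, Tseng's theorem [21, Thm. 2(d)] always provides a stationary cluster point.

The tails of the random effects are also known to govern the stability of Gibbs samplers for hierarchical models [19]. Notice that (7) is weaker than finite variance of the random effects, as the case $\nu=2$ shows.

## 4 False Convergence in Skew-Normal Regression

We now consider the model

$$y_i=a_i^T\beta+\delta x_i+\sigma\varepsilon_i,$$

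where $x_i$ is the absolute value of a standard normal variable, $\varepsilon_i$ is standard normal, and all are independent. This is skew-normal regression [4]. For $\delta<0$ it is the stochastic frontier model of [2]. We take $x_i$ as the unobserved variable, as in the EM-type algorithms of [5]. Then (1) holds with $\gamma=(\beta,\delta)$, $z=(a_i,x)$, $t=y_i$ and $w=1$.

Let $\bar\beta$ be the ordinary least squares estimate and let $e:=y-A\bar\beta$. We assume

**B1:** *The first column of $A$ consists of ones, and $e_1,\dots,e_p$ are nonzero and distinct.*

If $p>n$, the condition on $e$ holds for almost every choice of $y$ and the other columns of $A$.

Let $P$ be the standard normal distribution function. With $\omega:=\sqrt{\delta^2+\vartheta}$ and $s_i:=\delta r_i/(\sigma\omega)$,

$$J=\sum_i\ln\left(2N(r_i,\omega^2)\right)+\sum_i\ln P(s_i).\tag{14}$$

We adjoin to $\Phi^\circ$ the boundary

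$$\Gamma:=\{(\beta,\delta,0):\delta\ne0,\ \delta r_i\ge0\text{ for all }i\}.$$

On $\Gamma$ we define $J$ as the first sum in (14), which is the half-normal log-likelihood. This value is also the upper limit of $J$ from $\Phi^\circ$, as one sees by perturbing the intercept and then letting $\sigma\to0$.

A point of $\Gamma$ is *stationary* if it is a KKT point of $J$ restricted to $\Gamma$. This means that $\delta^2=\|r\|^2/p$ and that $\beta$ minimizes $\|r\|$ subject to $\delta r\ge0$. There are exactly two such points, $\hat\phi_+$ and $\hat\phi_-$, one for each sign of $\delta$. At every other point of $\Gamma$, $J$ increases to first order in some direction within $\Gamma$.

**Theorem 2** *Assume B1. Then the following hold.*

**(a)** *For every $\phi^0\in\Phi^\circ$, the EM sequence converges, either to a stationary point in $\Phi^\circ$ or to a point of $\Gamma$.*

**(b)** *Each $\hat\phi\in\{\hat\phi_+,\hat\phi_-\}$ is a local maximum of $J$ on $\Phi^\circ\cup\Gamma$. For small $\epsilon>0$, the limit lies in $\Gamma$ whenever $\phi^0$ is in the nonempty open set*
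$$\{\phi\in\Phi^\circ:\|\phi-\hat\phi\|<\epsilon,\ J(\phi)>J(\hat\phi)-\epsilon\}.$$

**(c)** *Each point of $\Gamma$ is the limit only for a null set of starting points. Hence, for almost every $\phi^0$, the limit is stationary if and only if it lies in $\Phi^\circ$.*

We first write out the iteration. Let $m(s):=N(s,1)/P(s)$, so that $m'(s)=-m(s)(s+m(s))$. Let

$$q_i:=m(s_i)/\sigma,\qquad F:=\sum_is_iq_i.$$

Given $y_i$, the variable $x_i$ is normal with mean $\delta r_i/\omega^2$ and variance $\vartheta/\omega^2$, truncated to $(0,\infty)$. This and (14) give

$$\begin{aligned}\nabla_\beta J&=\sum_ia_i\left(\frac{r_i}{\omega^2}-\frac{\delta q_i}{\omega}\right),&\partial_\delta J&=\delta\left(\frac{\|r\|^2}{\omega^4}-\frac p{\omega^2}\right)+\frac{\vartheta\,r^Tq}{\omega^3},\\ E_i[x]&=\frac{\delta r_i}{\omega^2}+\frac{\vartheta q_i}{\omega},&E_i[x^2]&=\frac{\delta^2r_i^2}{\omega^4}+\frac\vartheta{\omega^2}+\frac{\vartheta q_i\delta r_i}{\omega^3}.\end{aligned}\tag{15}$$

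The conditional distributions are nondegenerate and $\|r\|\ge\|e\|>0$, so A1 holds. The iteration (2) becomes

$$\Delta\gamma=\vartheta V,\qquad\frac{\Delta\vartheta}{\vartheta}=-\frac\sigma p\left(1+\frac\vartheta{\omega^2}\right)F+\vartheta H,\tag{16}$$

where $V:=M^{-1}\nabla_\gamma J$ and $H:=(\|r\|^2/\omega^4-p/\omega^2-\nabla_\gamma J^TV)/p$.

Regard $q$ as an independent variable in (15). At $\vartheta=0$ and $q=0$, with $\delta\neq0$, we have

$$M=Z^TZ,\qquad\nabla_\gamma J=Z^T\left(\frac r{\delta^2}-\frac{p\,e}{\|e\|^2}\right),\qquad Z:=[A\ \ \ r/\delta].$$

The matrix $Z$ has full column rank, so $V$ and $H$ are smooth functions of $(\gamma,\vartheta,q)$ near such a point. Since $r=Z(0,\delta)$ and $e=Z(\beta-\bar\beta,\delta)$, the $\beta$-part of $V$ at this point is

$$V_\beta=p(\bar\beta-\beta)/\|e\|^2.\tag{17}$$

Thus, away from the constraints, $\beta$ heads for the unconstrained estimate $\bar\beta$. The next two lemmas show that the variances are summable near $\Gamma$ and describe how the motion ends at a constraint.

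**Lemma 3** *Assume B1 and fix $J_0\in\Re$. On $\{\phi\in\Phi^\circ:J(\phi)\ge J_0\}$, the quantities $\beta$, $\omega$, $1/\omega$ are bounded and each $s_i$ is bounded below. On the part of this set where $\vartheta$ is sufficiently small, $M$ and $M^{-1}$ are bounded and*

$$\vartheta\le C\Delta J,\qquad\|\Delta\phi\|\le C\Delta J,\qquad\|\Delta\phi\|\le C\sigma.\tag{18}$$

**Proof.** The first claim follows from (14), $P\le1$ and $\|r\|\ge\|e\|$. It implies that $m(s_i)$ is bounded. So $M=Z^TZ+O(\sigma)$ for small $\vartheta$ by (15), which bounds $M$ and $M^{-1}$.

Suppose the first inequality in (18) fails. Then there is a sequence of points in the level set with $\vartheta\to0$ and $\Delta J/\vartheta\to0$. By (3), $\nabla_\gamma J\to0$ and $\Delta\vartheta/\vartheta=o(\sigma)$. Then (16) gives $F\to0$. On the other hand, the intercept component of $\nabla_\beta J$ tends to zero:

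$$\frac1{\omega^2}\sum_ir_i-\frac\delta\omega\sum_iq_i\to0.$$

Since $|\delta|/\omega\to1$, the positive numbers $q_i$ are bounded, and so $s_i\to\infty$ for all $i$. In particular the $r_i$ eventually share one sign, and then $|\sum_ir_i|\ge\|r\|\ge\|e\|$. Hence $\sum_iq_i$ stays away from zero and $F\to\infty$, a contradiction.

Since $\Delta J$ is bounded, (3) gives $|\Delta\vartheta|\le C\vartheta$ and $\|\Delta\gamma\|^2\le C\vartheta\Delta J$. The other two inequalities follow. ■

**Lemma 4** *Assume B1 and suppose $\phi^k\to\phi^*=(\beta^*,\delta^*,0)\in\Gamma$ with $\delta^*>0$. Then $I:=\{i:r_i(\beta^*)=0\}$ is nonempty, and $b_i:=-pe_i/\|e\|^2>0$ for $i\in I$. Number the observations so that $1\in I$ and $b:=b_1=\min_{i\in I}b_i$. Then, as $k\to\infty$,*

$$s_1^2q_1\to2pb,\qquad s_1\sim\sqrt{2\ln(1/\sigma)},\qquad\|\gamma-\gamma^*\|=O(\sigma s_1).$$

*Moreover, $r_i/r_1$ tends to $b_i/b$ for $i\in I$ and to $\infty$ for $i\notin I$.*

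**Proof.** All quantities are evaluated at $\phi^k$. By Lemma 3, $\sum_k\vartheta^k<\infty$. Since $\Delta J\to0$, (3) gives $\Delta\vartheta/\vartheta\to0$ and $\sigma\nabla_\gamma J\to0$. The intercept component in (15) then shows that $\sigma q\to0$. Thus $s_i\to\infty$ for all $i$, and $\|q\|=o(F)$.

Let $\rho_i:=\sigma s_i=\delta r_i/\omega$. This is smooth in $\phi$ near $\phi^*$ and equals $r_i$ when $\vartheta=0$. By (15), $V=V^*+o(1)+O(\|q\|)$, where $V^*$ is the value of $V$ at $(\gamma^*,0,0)$. By (17), $a_i^TV^*_\beta=b_i$ for $i\in I$. Also, $\vartheta H=O(\vartheta+\vartheta\|q\|^2)=O(\vartheta)+o(\sigma F)$. Hence (16) gives, for $i\in I$,

$$\Delta\rho_i=-\vartheta\left(b_i+o(1)+O(\|q\|)\right),\qquad\Delta\sigma=-\vartheta\left((1+o(1))\frac F{2p}+O(\sigma)\right).\tag{19}$$

Since $\ln\sigma\to-\infty$ and $\sum_k\vartheta^k<\infty$, the second relation implies

$$\sum_k\sigma F=\infty.\tag{20}$$

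If $I$ were empty, then $\sigma F=\sum_is_im(s_i)=O(\vartheta)$, contradicting (20). For $i\in I$ we have $\rho_i\to0$, so (19) yields

$$\Delta s_i=\frac{\Delta\rho_i-s_i\Delta\sigma}{\sigma+\Delta\sigma}=\sigma\left((1+o(1))\frac{s_iF}{2p}-b_i+o(1)\right).\tag{21}$$

Let $s:=\min_is_i$, which is attained in $I$ for large $k$, so that $\sigma s\to0$. Let $u:=s^2m(s)/\sigma$. Since $t\,m(t)$ decreases for $t\ge1$, we have $u\le sF\le pu$. Also $\ln u=G(s)-\ln\sigma$, where

$$G(s):=\ln(s^2m(s)),\qquad G'(s)=2/s-s-m(s)\sim-s.$$

We claim that $u$ is bounded. By (21), $\Delta s\ge-C\sigma$, so $\Delta\ln u\le C\sigma s+o(1)=o(1)$. If $u\ge8p(1+\max_{i\in I}|b_i|)$ and $k$ is large, then (21) gives $\Delta s\ge\sigma u/(4p)$, and hence

$$\Delta\ln u\le-\frac{\sigma su}{8p}+C\sigma\left(\frac us+\sigma\right)<0.$$

So $u$ eventually decreases whenever it exceeds a fixed level, and at most doubles otherwise. This proves the claim.

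Therefore $\max_iq_i=u/s^2\to0$. Put $t_k:=\sum_{j\ge k}\vartheta^j$. Summing (19) and (16) from $k$ onward gives

$$\rho_i=(b_i+o(1))\,t_k\quad(i\in I),\qquad\|\gamma-\gamma^*\|=O(t_k).$$

Since $\rho_i>0$, we get $b_i\ge0$. By B1, the $b_i$, $i\in I$, are positive and distinct. This proves the claims about $r_i/r_1$ and $\|\gamma-\gamma^*\|$. It also shows that $s=s_1$ for large $k$ and that $sF=(1+o(1))u$. By (19) and (21),

$$\Delta\ln u=-\sigma s\left(\frac u{2p}-b+o(1)\right).$$

Here $\sigma s\to0$, while $\sum_k\sigma s=\infty$ by (20). Outside any neighborhood of $\ln(2pb)$, the quantity $\ln u$ eventually moves toward that value by at least $c\sigma s$ per step, and its steps tend to zero. Hence $u\to2pb$. Finally, $G(s)-\ln\sigma$ is bounded, so $s^2\sim2\ln(1/\sigma)$. ■

**Proof of Theorem 2.** (a) The sequence is bounded by Lemma 3. If it has a cluster point in $\Phi^\circ$, then Lemma 1(a) applies. Otherwise $\vartheta^k\to0$, and (18) shows that the sequence has finite length. Its limit lies in $\Gamma$ because $1/\omega$ is bounded and the $s_i$ are bounded below.

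(b) Let $\phi\in\Phi^\circ\cup\Gamma$ be near $\hat\phi$. If $\delta r\ge0$, then the first sum in (14) is at most $J(\hat\phi)$ and the second is nonpositive or absent. Otherwise some $s_i<0$, so the second sum is below $-\ln2$ while the first is close to $J(\hat\phi)$. Thus $J\le J(\hat\phi)$ on a ball around $\hat\phi$. Shrink the ball so that (18) applies in it with $J_0=J(\hat\phi)-1$.

Let $\phi^0$ be as in (b). If $\phi^0,\dots,\phi^k$ lie in the ball, then (18) gives $\|\phi^k-\hat\phi\|\le C\epsilon$ and $\|\phi^{k+1}-\phi^k\|\le C\sqrt\epsilon$. So, for small $\epsilon$, the sequence never leaves the ball. Then $\sum_k\vartheta^k<\infty$ by (18), and the limit lies in $\Gamma$.

(c) Fix $\phi^*\in\Gamma$ that is the limit of some EM sequence. By the symmetry $(y,\gamma)\mapsto(-y,-\gamma)$, we may assume $\delta^*>0$. We use the notation of Lemma 4 and its proof, with $s=s_1$ and $u=s^2q_1$. Choose $\alpha\in(0,\frac12]$ such that $b_i/b>1+2\alpha$ for all $i\in I\setminus\{1\}$. We adapt the invariant cone method of stable manifold theory [14] to the following coordinates:

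$$\eta:=(\beta_2,\dots,\beta_n,\delta),\qquad\zeta:=\ln\sigma,\qquad\xi:=\ln u=G(s)-\zeta.$$

These are smooth coordinates on $\{\phi\in\Phi^\circ:\delta>0,\ s>2\}$, since $G'<0$ there and $(\eta,\sigma,s)$ determines $\beta_1$. Let $\eta^*$ be the value of $\eta$ at $\phi^*$ and let $\xi^*:=\ln(2pb)$. Because of the intercept, each $r_i-r_1$ is an affine function of $\eta$ alone.

*Step 1: derivatives of the iteration.* Consider the regime

$$\eta\to\eta^*,\qquad\zeta\to-\infty,\qquad\xi\to\xi^*,\qquad r_i\ge(1+\alpha)r_1\ \text{ for }i\ne1.\tag{22}$$

We say that a function is $O_1(g)$ if it and its derivatives under

$$\partial_\zeta,\qquad\partial_\xi,\qquad\sigma^{1-\alpha}\nabla_\eta$$

are all $O(g)$ in this regime. We define $o_1(g)$ likewise. These symbols multiply in the usual way, and a smooth function of $o_1(1)$ quantities equals its value at zero plus $o_1(1)$.

In (22) we have $s^2\sim2\ln(1/\sigma)$ and $e^{-s^2/2}=O(\sigma)$. Also $\partial_\zeta s=\partial_\xi s=1/G'(s)=O(1/s)$ and $\nabla_\eta s=0$. Hence $r_1=\sigma s\omega/\delta$, $\gamma-\gamma^*$, $\vartheta$ and $q_1=u/s^2$ are all $o_1(1)$.

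For $i\ne1$ we have $s_i=s+\delta(r_i-r_1)/(\sigma\omega)$, so the three derivatives of $s_i$ are $O(s_i\sigma^{-\alpha})$. Since $s_i\ge(1+\alpha)s$, for each fixed $j$,

$$s_i^jm(s_i)=O\left(s^je^{-(1+\alpha)^2s^2/2}\right)=O(\sigma^{1+2\alpha}).$$

Using the formula for $m'$, we conclude that $q_i$ and $s_iq_i$ are $O_1(\sigma^\alpha)$.

It follows that $V=V^*+o_1(1)$, $H=O_1(1)$ and $sF=u+o_1(1)$. By (16),

$$\Delta\eta=O_1(\sigma^2),\qquad\Delta\zeta=-\frac\sigma s\left(\frac u{2p}+o_1(1)\right),\tag{23}$$

and $\Delta\sigma/\sigma$ has the same expansion as $\Delta\zeta$. Next, with the gradient taken in $(\gamma,\vartheta)$,

$$\Delta\rho_1=\int_0^1\nabla\rho_1(\phi+t\Delta\phi)^T\Delta\phi\,dt=-\vartheta\,(b+o_1(1)).$$

The identity in (21) then gives $\Delta s=\sigma(u/(2p)-b+o_1(1))$. Since $G''$ is bounded for large $s$, we have $\int_0^1G'(s+t\Delta s)\,dt=-s(1+o_1(1))$. Therefore

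$$\Delta\xi=G(s+\Delta s)-G(s)-\Delta\zeta=-\sigma s\left(\frac u{2p}-b+o_1(1)\right).\tag{24}$$

Put $\kappa:=b\sigma/s$, and note that $\kappa s^2\to0$. Differentiating (23) and (24), and using $u=e^\xi\to2pb$, we obtain

$$\begin{array}{lll}\partial_\zeta\Delta\zeta=-\kappa+o(\kappa),&\partial_\xi\Delta\zeta=-\kappa+o(\kappa),&\sigma^{1-\alpha}\nabla_\eta\Delta\zeta=o(\kappa),\\[2pt]\partial_\zeta\Delta\xi=o(\kappa s^2),&\partial_\xi\Delta\xi=-\kappa s^2+o(\kappa s^2),&\sigma^{1-\alpha}\nabla_\eta\Delta\xi=o(\kappa s^2).\end{array}\tag{25}$$

If we conjugate the Jacobian of $T$ by the diagonal matrix that scales $\eta$ by $\sigma^{1-\alpha}$, then (23) and (25) show that the result tends to the identity. So the Jacobian is nonsingular somewhere, and Lemma 1(b) applies.

*Step 2: separation of sequences.* For small $\epsilon>0$, let $W$ be the Borel set of points whose EM sequence tends to $\phi^*$ and satisfies, for all $k\ge0$,

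$$\sigma\le\epsilon,\quad s>2,\quad|\xi-\xi^*|\le\epsilon,\quad\|\eta-\eta^*\|\le\sigma^{1-\alpha/2},\quad r_i\ge(1+2\alpha)r_1\ \ (i\ne1).\tag{26}$$

By Lemma 4, every sequence tending to $\phi^*$ enters $W$. We show that $W$ contains at most one point with any given $(\zeta,\xi)$. Then $W$ is null by Fubini's theorem, and Lemma 1(b) gives (c).

Suppose $\phi^0\ne\tilde\phi^0$ in $W$ have the same $(\zeta,\xi)$. Let $\sigma_k$ be the value of $\sigma$ at $\phi^k$, and define

$$B_k:=\sigma_k^{\alpha-1}\|\eta^k-\tilde\eta^k\|,\qquad R_k:=\max\{|\zeta^k-\tilde\zeta^k|,\ |\xi^k-\tilde\xi^k|\}.$$

Then $R_0=0<B_0$. We prove by induction that $R_k\le\min\{B_k,1\}$ for all $k$ and that $\{B_k\}$ is increasing.

Assume $R_k\le\min\{B_k,1\}$. Then $\tilde\sigma_k\le3\sigma_k$, so (26) gives

$$R_k\le B_k\le4\sigma_k^{\alpha/2}\le4\epsilon^{\alpha/2}.\tag{27}$$

In what follows, $o(\cdot)$ refers to $\epsilon\to0$, uniformly in $k$ and in the two sequences. Join $\phi^k$ and $\tilde\phi^k$ by a segment in the coordinates $(\eta,\zeta,\xi)$. By (27), each of $\sigma$, $s$, $r_1$ varies by a factor $1+o(1)$ along it. Since $r_i-r_1$ is affine in $\eta$, (26) gives $r_i\ge(1+\alpha)r_1$ on the whole segment. So (23) and (25) hold along it, with $\sigma,s,\kappa$ evaluated at $\phi^k$. The mean value theorem yields

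$$\begin{aligned}|\zeta^{k+1}-\tilde\zeta^{k+1}|&\le(1-\kappa)B_k+\kappa B_k+o(\kappa)B_k=(1+o(\kappa))B_k,\\|\xi^{k+1}-\tilde\xi^{k+1}|&\le(1-\kappa s^2)B_k+o(\kappa s^2)B_k\le B_k,\\\|\eta^{k+1}-\tilde\eta^{k+1}\|&\ge\|\eta^k-\tilde\eta^k\|-C\sigma_k^2B_k=(1-o(\kappa))\|\eta^k-\tilde\eta^k\|.\end{aligned}$$

The last equality uses $\sigma_k^{1+\alpha}=o(\kappa)$. By (23), $(\sigma_{k+1}/\sigma_k)^{\alpha-1}=1+(1-\alpha)\kappa+o(\kappa)$. Since $\alpha\le\frac12$, for small $\epsilon$ we obtain

$$B_{k+1}\ge(1+\kappa/3)B_k\ge R_{k+1}.$$

Also $R_{k+1}\le2B_k\le1$ by (27). This completes the induction.

Thus $B_k\ge B_0>0$ for all $k$. But (27) and $\sigma_k\to0$ give $B_k\to0$, a contradiction. ■

If all global maxima lie in $\Gamma$, then Thm. 2 and the upper semicontinuity of $J$ give

$$\lim_{k\to\infty}J(\phi^k)<\max J\qquad\text{for almost every }\phi^0.$$

So the algorithm misses the maximum value as well as the maximizer. Boundary maxima are reported to occur with non-negligible frequency in small and moderate skew-normal samples [3, 4]. The following example gives an explicit open set of such data.

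**Example 2.** Let $\hat r$ be the shorter of the residual vectors at $\hat\phi_+$ and $\hat\phi_-$, and suppose that $\|\hat r\|^p<2\|e\|^p$. The maximum over $\omega$ of the first sum in (14) is $K-p\ln\|r\|$, where $K$ depends only on $p$. So $\max_\Gamma J=K-p\ln\|\hat r\|$.

Consider a point of $\Phi^\circ$. If all $s_i>0$, then $\|r\|\ge\|\hat r\|$ and hence $J<\max_\Gamma J$. Otherwise $J\le K-p\ln\|e\|-\ln2<\max_\Gamma J$. Thus all global maxima lie in $\Gamma$. For $n=1$ and $p\ge3$, the condition holds for all $y$ near $(0,\dots,0,1)$, because $(p/(p-1))^{p/2}<2$. Almost all of these $y$ satisfy B1.

## 5 Convergence Rate and a Remedy

Tseng [21, Section 7] linked sublinear convergence in part to a failure of strict complementarity. In the model of Section 3, convergence to the boundary is sublinear even under strict complementarity. Suppose that $\vartheta^k\to0$ and $\limsup_{\vartheta\downarrow0}S(\beta^\infty,\vartheta)<0$. Then $\chi\asymp\lambda$ for large $k$, so $\tau(\vartheta^k)\asymp k$ as in (9). For Student $t$ random effects, (13) gives

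$$\vartheta^k\asymp\frac1k\ \ (\nu>2),\qquad\vartheta^k\asymp\frac1{k\ln k}\ \ (\nu=2),\qquad\vartheta^k\asymp k^{-2/\nu}\ \ (\nu<2).$$

For a skew-normal sequence as in Lemma 4, (19) gives $\Delta(1/\sigma)\sim b/\sqrt{2\ln(1/\sigma)}$. Hence $\sigma^{-1}\sqrt{2\ln(1/\sigma)}\sim bk$, and

$$\vartheta^k\sim\frac{2\ln k}{b^2k^2}.$$

Among these cases, the ones with false limits are those in which the variance converges fastest. Faster convergence makes the stepsizes in (2) summable.

This suggests adding a step in $\beta$ whose size does not vanish with $\vartheta$. In the model of Section 3, let $\mathcal R(\beta,\vartheta)$ replace $\beta$ by the least squares estimate with the weights $\varpi_i$ of (5), leaving $\vartheta$ unchanged. This is the EM step for $\beta$ when only the $w_i$ are treated as unobserved. Alternating between such choices of unobserved variables is an idea of Meng and van Dyk [16], who introduced it to gain speed. Here it also corrects the limit.

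**Proposition 1** *In the model of Section 3, for every $\Pi$ with finite mean, every $y$ and every $\phi^0\in\Phi^\circ$, the sequence $\phi^{k+1}=T(\mathcal R(\phi^k))$ converges to a stationary point.*

**Proof.** Let $L:=\sum_i\varpi_ia_ia_i^T$, which is continuous and positive definite on $\Phi$. The map $\mathcal R$ adds $L^{-1}\nabla_\beta J$ to $\beta$. Being an EM step, it increases $J$ by at least $\frac12\nabla_\beta J^TL^{-1}\nabla_\beta J$. So the sequence is bounded, $\nabla_\beta J(\phi^k)\to0$, and $\mathcal R(\phi^k)-\phi^k\to0$.

If there is a cluster point in $\Phi^\circ$, then the proof of Lemma 1(a) applies with $\|\mathcal R(\phi)-\phi\|+\|T(\mathcal R(\phi))-\mathcal R(\phi)\|$ in place of $\|\Delta\phi\|$. Otherwise $\vartheta^k\to0$, and so $\beta^k\to\hat\beta$. The end of the proof of Thm. 1(a), applied at the points $\mathcal R(\phi^k)$, then gives (6). ■

Thus false convergence depends on the choice of unobserved variables as well as on the likelihood, and Thms. 1 and 2 concern the choices stated there. We do not know whether some choice for skew-normal regression keeps a closed-form M step and always gives a stationary limit.
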